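# Bandits with a hidden target set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Target MAB problem of Kleinberg, Slivkins and Upfal, the expected payoff of an arm is determined by its distance to a hidden set. The known regret bounds have a time exponent that grows with the dimension of this set. Even for a single target point, they are exponential in the dimension of the space.

We study how far these bounds can be improved when the payoff falls linearly with the distance, at a known rate and without truncation. On the Euclidean unit ball in $\mathbb R^n$, $n\ge2$, we determine the minimax regret over all closed target sets up to a factor $O(\log n)$. For $t\ge n^2\log n$ it is $\Omega(n\sqrt{t\log n})$ and $O(n\sqrt{t\log^3 n})$. A single target point admits regret $O(n\sqrt t)$, so sets are harder than points, but only by logarithms. The improvement needs an almost exact payoff shape. If the shape may be distorted by a factor $1+\varepsilon$, with $4/n\le\varepsilon\le1/32$, then for large $t$ the minimax regret lies between $\Omega(e^{\varepsilon n/9}\sqrt t)$ and $n^{O(1)}e^{O(\varepsilon n)}\sqrt t$.

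**Keywords:** multi-armed bandits, regret, metric spaces, target sets, zeroth-order optimization.

## 1 Introduction

A bandit algorithm repeatedly selects an arm and observes a random payoff from that arm alone. When there are infinitely many arms, it can succeed only if the payoffs of different arms are related. A metric on the arms is a standard way to express such a relation, and Kleinberg, Slivkins and Upfal (2019) developed a general theory for it.

One application of their theory is a search problem. Imagine a designer who adjusts $n$ parameters of a product. Many designs are fully satisfactory, and they need not resemble one another. Each trial returns a noisy score, which is lower when the design is far from every satisfactory one. The designer is content to approach any of them.

Formally, the arms form a compact metric space $X$ of diameter at most $2$. A non-empty closed *target set* $S\subset X$ is hidden from the algorithm, and $d_S(x)$ denotes the distance from $x$ to $S$. Playing $x$ yields an independent payoff in $[0,1]$ with expectation

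$$\mu(x)=\mu^*-\tfrac14\,d_S(x),\qquad \mu^*\in[\tfrac12,1]. \tag{1}$$

The factor $\frac14$ keeps the payoffs in range. If the algorithm plays $x_1,x_2,\dots$, its *regret* is $R(t)=\mathbb E\sum_{i\le t}(\mu^*-\mu(x_i))$. Our main case is $X=\mathbb B^n$, the closed Euclidean unit ball, with $n\ge2$.

### 1.1 Prior work

Model (1) is the basic example of the *Target MAB problem* (Kleinberg et al., 2019, Section 4.3), where $\mu$ is a known non-increasing function of $d_S$. That paper applies the zooming algorithm to it. If $S$ has covering dimension $b$, the resulting regret is

$$O(c_{\mathtt{zoom}}\log t)^{1/(b+2)}\;t^{(b+1)/(b+2)}, \tag{2}$$

where $c_{\mathtt{zoom}}$ depends on $S$ and is exponential in the doubling dimension of $X$. For one target point in $\mathbb B^n$, this reads $2^{O(n)}\sqrt{t\log t}$. No lower bound for the Target MAB problem accompanies it.

Potfer and Perchet (2026) sharpen the zooming exponent when the set of optimal arms has a larger dimension than the zooming dimension. For a self-similar Cantor target the two dimensions agree, and the exponent in (2) is unchanged.

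### 1.2 Initial result

The zooming algorithm examines the vicinity of every target, although one target is enough. A local search therefore removes the dependence on $S$.

**Theorem 1.1.** *Consider model (1) on a space of doubling dimension $\mathtt{DBL}\ge1$. There is an algorithm with $R(t)\le 2^{O(\mathtt{DBL})}\sqrt t$ for all target sets and all $t$.*

### 1.3 Present scope

Theorem 1.1 leaves the dependence on the dimension exponential. We ask three questions about $\mathbb B^n$.

**(Q1)** Is exponential dependence on $n$ necessary for arbitrary target sets?

**(Q2)** Is a target set any harder than a target point?

**(Q3)** How do the answers change if (1) holds only approximately?

The function $d_S$ is in general neither convex nor smooth. If $S$ is a random cloud of exponentially many points, its relative fluctuation at a given arm is only about $1/n$. Averaging over a large neighborhood then erases the direction to the nearest target, while a small neighborhood gives a very weak signal.

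### 1.4 Our contributions

Our algorithms do not need to know $\mu^*$. Our lower bounds use 0-1 payoffs and the known value $\mu^*=\frac34$. All constants are absolute.

**Arbitrary target sets.** The main result answers (Q1) with nearly matching bounds.

**Theorem 1.2.** *Consider model (1) on $\mathbb B^n$, $n\ge2$.*

*(a) There is an algorithm with $R(t)=O(n\sqrt{t\log^3n})$ for all target sets and all $t$.*

*(b) For every algorithm and every $t$, some finite target set gives $R(t)=\Omega(\min(t,\,n\sqrt{t\log n}))$.*

*(c) For every algorithm, some fixed target set gives $R(t)=\Omega(n\sqrt{t\log n})$ for infinitely many $t$.*

The algorithm uses a gradient method whose smoothing radius *grows*. It starts with a radius so small that, around a random point, the payoff function is almost linear. We show that the progress made at one radius protects the gradient from being averaged away at the next.

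**Sets versus points.** The logarithm in the lower bound answers (Q2), because it is absent for a single point.

**Proposition 1.3.** *In model (1) on $\mathbb B^n$, there is an algorithm with $R(t)=O(n\sqrt t)$ for all one-point target sets and all $t$.*

The hard instance is a random code on a small sphere. A query says nothing about a codeword unless it is already fairly close to it. This limits the size of useful experiments, so knowledge of the codeword can grow only geometrically.

**Distorted shapes.** Call a payoff function *$\varepsilon$-distorted* if

$$\frac{d_S(x)}{1+\varepsilon}\;\le\;4\,(\mu^*-\mu(x))\;\le\; d_S(x)\qquad\text{for all }x\in X. \tag{3}$$

**Theorem 1.4.** *Let $X=\mathbb B^n$ and $4/n\le\varepsilon\le1/32$.*

*(a) There is an algorithm, given $\varepsilon$, with $R(t)\le n^{O(1)}e^{O(\varepsilon n)}\sqrt t$ for all $\varepsilon$-distorted instances and all $t$.*

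*(b) There is a fixed non-increasing function $f$ such that $\mu=f(d_S)$ is always $\varepsilon$-distorted and the following holds. For every $t\ge t_0(n,\varepsilon)$ and every algorithm, some finite target set gives $R(t)=\Omega(e^{\varepsilon n/9}\sqrt t)$.*

In this range of $\varepsilon$, regret $\mathrm{poly}(n)\sqrt t$ is thus achievable exactly when $\varepsilon=O(\frac{\log n}{n})$. In particular, exponential dependence on $n$ is unavoidable in the Target MAB problem with a general known shape.

| If the instance on $\mathbb B^n$ has ... | then regret can be ... | and for large $t$ must be ... |
|---|---|---|
| linear shape, one target | $O(n\sqrt t)$ | |
| linear shape, any target set | $O(n\sqrt{t\log^3n})$ | $\Omega(n\sqrt{t\log n})$ |
| distortion $\varepsilon\in[4/n,1/32]$ | $n^{O(1)}e^{O(\varepsilon n)}\sqrt t$ | $\Omega(e^{\varepsilon n/9}\sqrt t)$ |

*Table 1: Worst-case regret bounds proved in this paper.*

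### 1.5 Discussion

**Limitations.** A factor $\log n$ separates the two bounds in Theorem 1.2, and we have not optimized constants. Unlike the zooming algorithm, our algorithms have no guarantee on general Lipschitz instances. We also do not treat shapes that become flat far from $S$.

**Map of the paper.** Section 2 covers related work. Section 3 reduces regret minimization to a local improvement step and proves Theorem 1.1. The Euclidean algorithms are in Section 4, and the main lower bound is in Section 5. Section 6 treats distorted shapes.

## 2 Related work

**Bandits in metric spaces.** Bounds in terms of the dimension of the near-optimal arms go back to Kleinberg et al. (2008) and Bubeck et al. (2011). The instance-dependent lower bound of Potfer and Perchet (2026) concerns algorithms that perform well on all Lipschitz functions, so it does not apply under promise (1). The search behind Theorem 1.1 is a noisy version of descent through nets, a familiar tool in nearest-neighbor search (Krauthgamer and Lee, 2004).

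**Zeroth-order optimization.** We use the gradient estimator of Flaxman et al. (2005). For smooth, strongly convex functions, the optimal error is of order $n/\sqrt t$ (Shamir, 2013; Akhavan et al., 2023). The latter paper obtains the same upper bound under the Polyak–Łojasiewicz condition, and is the closest precedent for Theorem 1.2(a). It requires a Lipschitz gradient, which $d_S^2$ lacks already for two targets. Proposition 1.3 is a routine application of these smooth methods.

Methods for general Lipschitz functions find approximately stationary points (Kornowski and Shamir, 2024), and the midpoint of two targets is such a point. For general convex functions, Rajaraman and Han (2026) show that regret can exceed $n\sqrt t$ by a power of $n$. By Theorem 1.2(a), this does not happen for distance functions.

Our algorithm starts from the fact that a convex Lipschitz function is nearly linear around a random point. Lee, Sidford and Vempala (2018) used this fact to build separation oracles.

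**Lower-bound techniques.** Tracking the overlap between the queries and a hidden vector is the approach of Simchowitz et al. (2018) for eigenvectors and of Rajaraman et al. (2023) for ridge bandits. We control the overlap by a higher-moment form of the van Trees argument (see Gill and Levit, 1995). We then need a further step to pass from one hidden vector to exponentially many, any of which may be found. Hiding a concentrated function inside a small perturbation, as in Theorem 1.4(b), is an idea from approximately convex optimization (Singer and Vondrák, 2015; Risteski and Li, 2016).

## 3 Preliminaries

### Notation and standard facts

We write $|\cdot|$ for the Euclidean norm and $\|Y\|_m=(\mathbb E|Y|^m)^{1/m}$. The vectors $U$, $V$ and $Z$ are, respectively, uniform on the unit sphere, uniform in $\mathbb B^n$, and standard Gaussian. For a Lipschitz function $\phi$, put $\phi_\eta(x)=\mathbb E\,\phi(x+\eta V)$. The divergence theorem gives

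$$\nabla\phi_\eta(x)=\tfrac n\eta\,\mathbb E\,[\phi(x+\eta U)\,U]. \tag{4}$$

If $\phi$ is convex, then $\phi_\eta(x)$ is convex in $x$ and non-decreasing in $\eta$.

**Fact 3.1.** *Let $p(h)=\Pr[U_1\ge h]$ and $n\ge20$. Then:*

*(a) $p(\frac12+\delta)\le e^{-n\delta/2}p(\frac12)$ for $\delta\ge0$;*

*(b) $p(\frac12)\le4\,p(\frac12+\frac1n)$;*

*(c) $p(h)=\Omega(e^{-h^2n}/n)$ for $h\in[0,\frac12]$.*

*Proof.* The density of $U_1$ is $c_n(1-h^2)^{(n-3)/2}$, with $c_n\ge\frac12$. Its logarithmic derivative is at most $-n/2$ on $[\frac12,1)$, which gives (a). The same derivative is at least $-n$ on $[0.5,0.6]$, so comparing two adjacent intervals of length $1/n$ gives (b). For (c), integrate over $[h,h+\frac1n]$. ∎

**Fact 3.2** (Burkholder, 1988, combined with Minkowski's inequality). *If $g_1,g_2,\dots$ are martingale differences in a Euclidean space and $m\ge2$, then $\|\sum_j g_j\|_m^2\le m^2\sum_j\|g_j\|_m^2$.*

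For two coins with biases $a,a'\in[\frac14,\frac34]$, both the KL-divergence and the $\chi^2$-divergence are at most $\frac{16}3(a-a')^2$.

### From local improvement to regret

**Definition 3.3.** Let $\gamma\in(0,\frac12]$, $q\in(0,1]$ and $B\ge1$. A *$(\gamma,q,B)$-improver* takes an arm $x$ and a scale $r\in(0,2]$, plays at most $B/r^2$ rounds, and outputs an arm $x'$. Every arm that it plays or outputs is within distance $r$ of $x$. Whenever $(1-\gamma)r<d_S(x)\le r$, it achieves $d_S(x')\le(1-\gamma)r$ with probability at least $q$.

**Lemma 3.4.** *Suppose that a class of instances satisfies (3) and has a $(\gamma,q,B)$-improver with $\varepsilon\le\gamma/4$. Then some algorithm has $R(t)\le(\gamma q)^{-O(1)}\sqrt{Bt}$ on this class, for all $t$.*

*Proof.* Let $O^*$ hide factors $(\gamma q)^{-O(1)}$. By restarting at powers of two, we may assume a known horizon $T$. Put $\rho=\sqrt{B/T}$. The claim is trivial unless $\rho<1$.

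Let $r_j=2(1-\gamma/2)^j$, and let $J$ be the least index with $r_J\le\rho$. For $j<J$, put $\delta_j=(\rho/r_j)^2$ and $\ell_j=\log(4/\delta_j)$. Start from any arm $x_0$. Phase $j<J$ consists of three steps.

1. Run the improver $\lceil\ell_j/q\rceil$ times on $(x_j,r_j)$. Its outputs, together with $x_j$, are the candidates.
2. Play each candidate often enough that, with probability at least $1-\delta_j/2$, all sample averages are accurate to within $\gamma r_j/32$.
3. Let $x_{j+1}$ be the candidate with the best average.

By Hoeffding's inequality, the phase takes $O^*(B\ell_j^2/r_j^2)$ rounds. Phase $J$ plays $x_J$ forever.

Call phase $j$ *good* if $d_S(x_j)\le r_j$. Phase $0$ is good. Suppose phase $j<J$ is good. With probability at least $1-\delta_j$, the averages are accurate and some candidate is within $(1-\gamma)r_j$ of $S$. In that case (3) gives

$$d_S(x_{j+1})\le(1+\varepsilon)(1-\tfrac34\gamma)\,r_j\le r_{j+1}.$$

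Arms played in a good phase $j$ are within $2r_j$ of $S$. So the good phases cost at most

$$O(T\rho)+\sum_{j<J}O^*(B\ell_j^2/r_j)=O^*(T\rho+B/\rho).$$

The first phase that is not good is phase $j+1$ with probability at most $\delta_j$. All later arms are within $\sum_{i\ge j}r_i=2r_j/\gamma$ of $x_j$, and hence within $3r_j/\gamma$ of $S$. These events cost $O^*(T\sum_{j<J}\delta_jr_j)=O^*(T\rho)$. Finally, $T\rho=B/\rho=\sqrt{BT}$. ∎

### Initial observation: proof of Theorem 1.1

Partition the closed ball of radius $r$ around $x$ into at most $4^{\mathtt{DBL}}$ sets of diameter at most $r/2$. Output a point of a uniformly random part. If $d_S(x)\le r$, some part contains a target. This is a $(\frac12,4^{-\mathtt{DBL}},1)$-improver, and Lemma 3.4 applies. ∎

## 4 An algorithm for arbitrary target sets

Away from $S$, the function $-d_S$ becomes convex after a small quadratic correction, and its gradient has length $1$ almost everywhere. So the main task is to *increase* a convex function whose slope is bounded below.

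**Lemma 4.1.** *Let $\phi:\mathbb R^n\to\mathbb R$ be convex, with $\frac12\le|\nabla\phi|\le2$ almost everywhere. Suppose that a query at $u\in\mathbb B^n$ returns an independent value in $[-M,M]$ with mean $\phi(u)$, where $M\ge1$ is known. Then Algorithm 1 makes $O(M^2n^2\log^3n)$ queries and outputs $u\in\mathbb B^n$ with $\mathbb E\,\phi(u)\ge\phi(0)+10^{-3}$.*

The parameters are

$$K=\lceil2\log_2n\rceil,\quad \beta=\frac1{800K},\quad \alpha_k=\frac{2^{k-K}}8,\quad \eta_k=\sqrt{\beta\alpha_k},\quad m=\Big\lceil\frac{8M^2n^2}{\beta^2}\Big\rceil .$$

> **Algorithm 1** (ascent with a growing radius)
>
> Draw $x_0$ uniformly from $\frac14\mathbb B^n$.
>
> For $k=0,\dots,K-1$:
> - Draw independent copies $U^1,\dots,U^m$ of $U$, and query $x_k+\eta_kU^i$ to obtain $Y^i$.
> - Set $G_k=\frac{n}{m\eta_k}\sum_iY^iU^i$ and $x_{k+1}=x_k+\alpha_kG_k$.
> - If $|x_{k+1}|>\frac34$, abort and output $0$.
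>
> Output $x_K+\eta_KV$.

Since $\eta_k\le\frac14$, all queries and the output lie in $\mathbb B^n$. The number of queries is at most $Km$, as claimed.

### 4.1 Analysis of the algorithm

We first analyze an *ideal run*, which ignores an abort and uses the exact gradient $G_k=\nabla\phi_{\eta_k}(x_k)$ from then on. Let $v_k=\nabla\phi_{\eta_k}(x_k)$. By (4), this is the conditional mean of $G_k$. Split the iterate into drift and noise:

$$x_k=x_0+D_k+W_k,\qquad D_k=\sum_{i<k}\alpha_iv_i,\qquad W_k=\sum_{i<k}\alpha_i(G_i-v_i).$$

The plan is to compare $x_k$ with $x_0+W_k$, which receives the same noise but no drift. The first point gains much more than the second. By convexity, this forces a large gradient at $x_k$.

Say that a random vector $\xi$ has *spread* at most $w$ if

$$\mathbb E\,\psi(\xi)\le\mathbb E\,\psi(\sqrt{w/n}\,Z)$$

for every convex $\psi$ of at most quadratic growth. Spreads add along a sequence when each is bounded by a constant conditionally on the past. To see this, replace the summands by independent Gaussians, from the last to the first.

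**Claim 4.2.** *$U$ and $V$ have spread at most $2$. Given $x_0$, the vector $W_k$ has spread at most $\beta\alpha_k$.*

*Proof.* We have $\mathbb E[Z\mid Z/|Z|]=(\mathbb E|Z|)\,Z/|Z|$ and $(\mathbb E|Z|)^2\ge n/2$. Also, shrinking a symmetric random vector cannot increase the mean of a convex function. Jensen's inequality now gives the first statement.

Let $|Y|\le M$, where $Y$ may depend on $U$, and let $\sigma$ be an independent random sign. Then

$$\mathbb E\,\psi(YU-\mathbb E[YU])\le\mathbb E\,\psi(2\sigma YU)\le\mathbb E\,\psi(2MU).$$

The first inequality is symmetrization. The second holds because $y\mapsto\mathbb E_\sigma\psi(2\sigma yU)$ is even and convex. Hence $YU-\mathbb E[YU]$ has spread at most $8M^2$.

It follows that $\alpha_i(G_i-v_i)$ has conditional spread at most $8M^2\alpha_i^2n^2/(m\eta_i^2)\le\beta\alpha_i$. It remains to note that $\sum_{i<k}\alpha_i\le\alpha_k$. ∎

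The random starting point makes the effect of noise proportional to its variance.

**Claim 4.3.** *If $\xi$ has spread at most $w$ given $x_0$, then $\mathbb E\,\phi(x_0+\xi)\le\mathbb E\,\phi(x_0)+4w$.*

*Proof.* By mollifying, we may assume that $\phi$ is smooth, convex and $2$-Lipschitz. Let $\Phi=\phi_{1/4}$. The Laplacian of $\Phi$ is the average of the Laplacian of $\phi$ over a ball of radius $\frac14$. This ball has surface-to-volume ratio $4n$, so the divergence theorem bounds the average by $8n$. The heat equation then gives

$$\mathbb E\,\phi(x_0+\xi)\le\mathbb E\,\Phi(\sqrt{w/n}\,Z)\le\Phi(0)+\tfrac w{2n}\cdot8n.\qquad∎$$

Let $a_k=\|v_k\|_2$. Convexity gives $\phi_{\eta_{k+1}}(x_{k+1})\ge\phi_{\eta_k}(x_k)+\alpha_k\langle v_k,G_k\rangle$. Taking expectations and summing,

$$\mathbb E\,\phi_{\eta_k}(x_k)\ge\mathbb E\,\phi(x_0)+\sum_{i<k}\alpha_ia_i^2. \tag{5}$$

**Claim 4.4.** *$a_k\ge\frac14$ for all $k\le K$.*

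*Proof.* We prove by induction that $a_k\ge\frac38-96\beta k$. This suffices because $96\beta K\le\frac18$.

For $k=0$, let $g=\nabla\phi(x_0)$, which exists almost surely. Put

$$\psi(u)=\phi(x_0+u)-\phi(x_0)-\langle g,u\rangle\ge0.$$

By (4), $v_0-g=\frac n{\eta_0}\mathbb E_U[\psi(\eta_0U)U]$. Since $\psi\ge0$, Claims 4.2 and 4.3 yield

$$\mathbb E|v_0-g|\le\tfrac n{\eta_0}\,\mathbb E\,[\phi(x_0+\eta_0U)-\phi(x_0)]\le8n\eta_0\le\sqrt{8\beta}\le\tfrac18 .$$

As $|g|\ge\frac12$, we get $a_0\ge\frac38$.

Now let $k\ge1$. Given $x_0$, the vector $W_k+\eta_kV$ has spread at most $3\beta\alpha_k$. By Claim 4.3,

$$\mathbb E\,\phi_{\eta_k}(x_0+W_k)\le\mathbb E\,\phi(x_0)+12\beta\alpha_k. \tag{6}$$

Convexity gives $\langle v_k,D_k\rangle\ge\phi_{\eta_k}(x_k)-\phi_{\eta_k}(x_0+W_k)$. Put $A=\sum_{i<k}\alpha_ia_i$, so that $\|D_k\|_2\le A$. From Cauchy–Schwarz, (5) and (6),

$$a_kA\;\ge\;\sum_{i<k}\alpha_ia_i^2-12\beta\alpha_k\;\ge\;A\min_{i<k}a_i-12\beta\alpha_k .$$

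By the induction hypothesis, $A\ge\alpha_{k-1}/4=\alpha_k/8$. Therefore $a_k\ge\min_{i<k}a_i-96\beta$. ∎

*Proof of Lemma 4.1.* Let $u=x_K+\eta_KV$ be the output of the ideal run. By (5), Claim 4.4 and Jensen's inequality,

$$\mathbb E\,\phi(u)\ge\phi(0)+\alpha_{K-1}/16=\phi(0)+\tfrac1{256}.$$

We always have $|x_0|\le\frac14$ and $|D_k|\le\frac14$, so an abort requires $\max_k|W_k|>\frac14$. The sequence $W_k$ is a martingale with $\mathbb E|W_K|^2\le\beta/8$. By Kolmogorov's inequality, an abort has probability at most $2\beta$.

Replacing $u$ by $0$ loses at most $2|u|\le\frac32+2|W_K|$. By Cauchy–Schwarz, the expected loss from aborts is at most $3\beta+\beta\le\frac1{400}$. Finally, $\frac1{256}-\frac1{400}>10^{-3}$. ∎

### 4.2 The regret bound: proof of Theorem 1.2(a)

We construct an improver with constant $\gamma,q$ and with $B=O(n^2\log^3n)$. Lemma 3.4 then completes the proof.

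To handle the boundary, we fold outside points back into the ball. Let $\iota(y)=y/|y|^2$. Put $\pi(y)=y$ for $|y|\le1$, and $\pi(y)=\iota(y)$ otherwise. For $|s|\le1$ and $y\ne0$,

$$|\iota(y)-s|^2-|y-s|^2=\big(|y|^{-1}-|y|\big)\big(|y|^{-1}+|y|-2\langle y/|y|,s\rangle\big).$$

The second factor is non-negative, so

$$|\pi(y)-s|=\min(|y-s|,\,|\iota(y)-s|). \tag{7}$$

Let $\kappa>0$ be a small absolute constant. On input $(x,r)$, the improver uses only the arms $\pi(x+\kappa ru)$ with $u\in\mathbb B^n$. By (7), these are within $\kappa r$ of $x$.

Assume $r/2<d_S(x)\le r$, and define

$$F(u)=d_S(\pi(x+\kappa ru))/(\kappa r).$$

By (7), $F$ is the minimum of the functions $g(u)=|\tau(x+\kappa ru)-s|/(\kappa r)$. Here $s$ ranges over $S$, and $\tau$ is the identity or $\iota$. We include $\tau=\iota$ only if the ball $x+\kappa r\mathbb B^n$ is not contained in $\mathbb B^n$.

In that case, every $y$ in this ball has $\big||y|-1\big|\le2\kappa r$, and so $|\iota(y)-y|=O(\kappa r)$. The derivative of $\iota$ at $y$ is $1+O(\kappa)$ times an orthogonal map. Its second derivative has norm $O(1)$ as a bilinear map. In all cases $|\tau(y)-s|\ge r/4$. The chain rule now gives $|\nabla g|=1+O(\kappa)$ and $\|\nabla^2g\|_{\mathrm{op}}\le C\kappa$ on $\mathbb B^n$, for an absolute constant $C$.

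Thus, for small $\kappa$, the function

$$\psi(u)=\frac{4\mu^*}{\kappa r}-F(u)+C\kappa|u|^2$$

is the maximum of a compact family of smooth convex functions on $\mathbb B^n$, with gradient norms in $[\frac12,2]$. Let $\phi:\mathbb R^n\to\mathbb R$ be the maximum of all their tangent affine functions. Then $\phi$ is convex and equals $\psi$ on $\mathbb B^n$. Wherever $\phi$ is differentiable, its gradient is the slope of one of these affine functions. So $\phi$ satisfies the assumption of Lemma 4.1.

If $Y$ is the payoff of arm $\pi(x+\kappa ru)$, then $4Y/(\kappa r)+C\kappa|u|^2$ has mean $\phi(u)$. We run Algorithm 1 on these values, with $M=O(1/(\kappa r))$. Its output $u$ defines $x'=\pi(x+\kappa ru)$.

The gain $\phi(u)-\phi(0)$ is at most $2$ and has mean at least $10^{-3}$. So it is at least $\frac1{2000}$ with probability at least $\frac1{4000}$. Take $\kappa$ small enough that $C\kappa\le\frac1{4000}$. On this event $F(u)\le F(0)-\frac1{4000}$, and hence $d_S(x')\le(1-\frac\kappa{4000})\,r$. ∎

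### 4.3 A single target: proof of Proposition 1.3

Let $S=\{s\}$, assume $\frac34r<|x-s|\le r$, and put $e=(s-x)/|s-x|$. The ball of radius $\kappa r$ around $x^\circ=(1-\kappa r)x$ lies in $\mathbb B^n$. On this ball, $|4\nabla\mu-e|=O(\kappa)$.

Play $m$ independent arms $x^\circ+\kappa rU^i$, with payoffs $Y^i$, and set $G=\frac{4n}{m\kappa r}\sum_iY^iU^i$. By (4),

$$|\mathbb EG-e|=O(\kappa),\qquad \mathbb E|G-\mathbb EG|^2\le\frac{16n^2}{m\kappa^2r^2}.$$

For a small constant $\kappa$ and a suitable $m=O(n^2/r^2)$, we get $|G-e|\le\frac12$ with probability at least $\frac12$. Then $x+\frac r2G$ is within $\frac34r$ of $s$.

Output the projection of $x+\frac r2G$ onto the convex set $\mathbb B^n\cap(x+r\mathbb B^n)$, which contains $s$. This is a $(\frac14,\frac12,O(n^2))$-improver, and Lemma 3.4 applies. ∎

## 5 The lower bound

Throughout this section, payoffs are 0-1 and $\mu^*=\frac34$. All expected payoffs therefore lie in $[\frac14,\frac34]$.

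**Lemma 5.1.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$, $\rho\in(0,\frac12]$ and*

$$\rho^2T\le c_0\,n^2\log n. \tag{8}$$

*Then there is a random finite subset $S$ of the sphere of radius $\rho$ about the origin such that, for every algorithm and every $t\le T$,*

$$\Pr[\,d_S(x_t)\le\rho/2\,]\le\tfrac34 .$$

The lemma forces regret at least $\rho T/32$ on some realization of $S$. Taking the largest permitted $\rho$ proves Theorem 1.2(b).

Bounded dimensions are easy. Let $n_0$ be a sufficiently large absolute constant. For $n<n_0$, let $S$ be one of two antipodal points, chosen uniformly. The KL-divergence between the two laws of the history is $O(\rho^2T)$. For small $c_0$, their total variation distance is then at most $\frac12$. No arm is within $\rho/2$ of both points, so the probability in the lemma is at most $\frac34$.

From now on $n\ge n_0$. By conditioning on its random seed, we may assume that the algorithm is deterministic.

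**Randomized problem instance.** Put $p=p(\frac12)$ and $N=\lceil4n^2/p\rceil+1$. Draw independent uniform unit vectors $s_1,\dots,s_N$, and let $S=\{\rho s_1,\dots,\rho s_N\}$.

Call a set $\Sigma$ of unit vectors *dense* if every unit vector has inner product at least $\frac12$ with some member of $\Sigma$. The sphere has a $\frac1n$-net of size at most $(3n)^n$. By Fact 3.1(b),

$$\Pr[\{s_1,\dots,s_{N-1}\}\text{ is not dense}]\le(3n)^ne^{-n^2}. \tag{9}$$

We study one target with all the others revealed. Fix a finite dense set $\Sigma$. Let $\mu_\emptyset$ and $\mu_s$ be the payoff functions for the target sets $\rho\Sigma$ and $\rho(\Sigma\cup\{s\})$, respectively.

Write $x_i=|x_i|\,y_i$ with $|y_i|=1$, using a fixed unit vector if $x_i=0$. We use two terms:

- round $i$ *touches* $s$ if $\langle y_i,s\rangle\ge\frac12$;
- round $i$ *hits* $s$ if $\langle y_i,s\rangle\ge\frac{\sqrt3}2$.

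An arm within $\rho/2$ of $\rho s$ gives a hit. Since $\Sigma$ is dense, $\mu_s(x_i)=\mu_\emptyset(x_i)$ unless round $i$ touches $s$. Also, $s$ is within distance $1$ of $\Sigma$, so $|\mu_s-\mu_\emptyset|\le\rho/4$ everywhere.

### 5.1 From a touch to a hit

We first show that a hit remains unlikely even when the algorithm is given a direction that touches $s$.

**Lemma 5.2.** *Fix a unit vector $e$, and let $s$ be uniform on the cap $\{\langle e,s\rangle\ge\frac12\}$. For any deterministic algorithm run on $\mu_s$ and any $t\le T$, round $t$ hits $s$ with probability at most $n^{-14}$.*

*Proof.* Let $\zeta=n^{-1/2}$ and $h=\langle e,s\rangle$. By Fact 3.1(a), $h\le\frac12+\zeta\le0.6$ except with probability $e^{-\sqrt n/2}$. Condition on such a value of $h$. Then $s=he+\sqrt{1-h^2}\,\theta$, where $\theta$ is uniform on the unit sphere of $e^\perp$. This sphere has dimension $k=n-2$. Below, $\nabla$ denotes the spherical gradient in $\theta$.

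Let $u_i$ be the projection of $y_i$ onto $e^\perp$, and let $\xi_i=\langle u_i/|u_i|,\theta\rangle$. If $u_i=0$, use any fixed unit vector of $e^\perp$ instead of $u_i/|u_i|$. Since $\langle y_i,e\rangle\le1-|u_i|^2/2$,

$$\langle y_i,s\rangle\le h-\tfrac14|u_i|^2+|u_i||\xi_i|. \tag{10}$$

So a touch implies $|u_i|^2\le8\zeta+16\xi_i^2$. A hit implies $|u_i||\xi_i|\ge\frac14$, and hence both $|u_i|\ge\frac14$ and $|\xi_i|\ge\frac14$.

*Step 1: a small overlap gives a weak signal.* Hold the arm $x_i$ fixed, and consider the gradient of $|x_i-\rho s|$. Its norm is at most $\rho$, and also at most $\rho|x_i||u_i|/|x_i-\rho s|$. Without a hit we have $|x_i-\rho s|\ge|x_i|/2$, and with a hit we have $|u_i|\ge\frac14$. In both cases the norm is at most $4\rho|u_i|$.

Moreover, $\nabla\mu_s(x_i)$ vanishes without a touch. Hence, for almost every $\theta$,

$$|\nabla\mu_s(x_i)|^2\le16\rho^2(\zeta+\xi_i^2). \tag{11}$$

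Let $H_i$ be the sequence of payoffs before round $i$. It takes finitely many values, and the probability $P_\theta(H_i)$ of each is positive and Lipschitz in $\theta$. Define $\Gamma_i=\nabla\log P_\theta(H_i)$. Given $\theta$, this is a martingale, whose increment in round $j$ has norm at most $4|\nabla\mu_s(x_j)|$.

Put $m=120$ and $z_i=\|\xi_i\|_m$, where norms are taken over both $\theta$ and the payoffs. Fact 3.2 and (11) give

$$\|\Gamma_i\|_m^2\le256\,m^2\rho^2\sum_{j<i}(\zeta+z_j^2). \tag{12}$$

*Step 2: a weak signal gives a small overlap.* Fix a value of $H_i$. Then $\xi_i$ is a linear function of $\theta$, with spherical Laplacian $-k\xi_i$ and with $|\nabla\xi_i|\le1$. Write $P=P_\theta(H_i)$ and integrate by parts on the sphere:

$$k\int\xi_i^mP=\int\langle\nabla\xi_i,\nabla(\xi_i^{m-1}P)\rangle\le m\int\xi_i^{m-2}P+\int|\xi_i|^{m-1}|\nabla P| .$$

Summing over $H_i$ and applying Hölder's inequality gives $kz_i^2\le m+z_i\|\Gamma_i\|_m$. Therefore

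$$z_i^2\le\frac{2m}k+\frac{\|\Gamma_i\|_m^2}{k^2}. \tag{13}$$

*Step 3: the overlap grows at most geometrically.* For large $n$ we have $2m/k\le\zeta$. Combining (12) and (13),

$$\zeta+z_i^2\le2\zeta+\frac{256m^2\rho^2}{k^2}\sum_{j<i}(\zeta+z_j^2).$$

By induction, $z_t^2\le2\zeta\exp(256m^2\rho^2T/k^2)$. By (8), this is at most $2n^{-1/4}$ if $c_0$ is small. Markov's inequality yields

$$\Pr[\,|\xi_t|\ge\tfrac14\,]\le(32\,n^{-1/4})^{60}=32^{60}n^{-15}.$$

Adding $e^{-\sqrt n/2}$ leaves a total of at most $n^{-14}$ for $n\ge n_0$. ∎

### 5.2 From one target to many

A union bound over the first round that touches $s$ would lose a factor $T$, which is not bounded in terms of $n$. The next argument loses only $O(1+\rho^2T)$. Informally, we mark each touching round with probability $\rho^2$ and apply Lemma 5.2 from the first mark. The earlier touches carry little information.

**Lemma 5.3.** *Let $s$ be uniform on the unit sphere. For any deterministic algorithm run on $\mu_s$ and any $t\le T$, round $t$ hits $s$ with probability at most $p\,n^{-3}$.*

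*Proof.* First fix $s$. Let $\mathbb E_\emptyset$ denote expectation under $\mu_\emptyset$, and put $q=\rho^2$. Define three functions of $H_i$:

- $I_i$ is the indicator that round $i$ touches $s$;
- $L_i$ is the likelihood ratio of $H_i$ under $\mu_s$ relative to $\mu_\emptyset$;
- $\pi_i$ is the conditional probability under $\mu_s$, given $H_i$, that round $t$ hits $s$.

Let $M_i=L_i\prod_{j<i}(1-qI_j)$. Set $q_i=q$ for $i<t$, and $q_t=1$. We have the identity

$$1=\prod_{j<t}(1-qI_j)+\sum_{i<t}qI_i\prod_{j<i}(1-qI_j).$$

Multiply it by the indicator of a hit in round $t$, and take expectations under $\mu_s$. Since a hit is also a touch,

$$\Pr\nolimits_s[\text{round $t$ hits }s]=\sum_{i\le t}q_i\,\mathbb E_\emptyset[I_iM_i\pi_i]. \tag{14}$$

Next we bound the second moments of $M_i$. If $I_i=0$, then $M_{i+1}=M_i$. Otherwise $M_{i+1}=(1-q)\Lambda M_i$, where the one-round likelihood ratio $\Lambda$ has conditional mean $1$ and conditional variance at most $q$. Since $(1-q)^2(1+q)\le1-q$,

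$$\mathbb E_\emptyset[(M_{i+1}-1)^2\mid H_i]-(M_i-1)^2\le qI_i(2M_i-M_i^2)\le qI_i\big(2-\tfrac12M_i^2\big).$$

Sum over $i<t$, using $M_1=1$ and $I_tM_t^2\le2(M_t-1)^2+2I_t$. This gives

$$\sum_{i\le t}q_i\,\mathbb E_\emptyset[I_iM_i^2]\le4\sum_{i\le t}q_i\,\mathbb E_\emptyset[I_i]. \tag{15}$$

Now average over $s$. Under $\mu_\emptyset$ the history is independent of $s$. For each fixed $H_i$, the average of $I_i$ is $p$. The continuation after $H_i$ is itself a deterministic algorithm. So Lemma 5.2, with $e=y_i$, shows that the average of $I_i\pi_i$ is at most $p\,n^{-14}$.

Let $Q=\sum_{i\le t}q_i\le1+\rho^2T\le n^3$. By Cauchy–Schwarz, (15) and $\pi_i^2\le\pi_i$, the average of (14) is at most

$$\sqrt{4Qp}\cdot\sqrt{Qp\,n^{-14}}=2Qp\,n^{-7}\le p\,n^{-3}.\qquad∎$$

*Proof of Lemma 5.1.* Apply Lemma 5.3 with $s=s_N$ and $\Sigma=\{s_1,\dots,s_{N-1}\}$, whenever this set is dense. By symmetry and (9),

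$$\Pr[\,d_S(x_t)\le\rho/2\,]\le N\big((3n)^ne^{-n^2}+p\,n^{-3}\big).$$

We have $Np=O(n^2)$, and $N=e^{O(n)}$ by Fact 3.1(c). So the right-hand side is $O(1/n)$, which is below $\frac34$ for $n\ge n_0$. ∎

### 5.3 A fixed instance: proof of Theorem 1.2(c)

Fix an algorithm $\mathcal A$, and put $\rho_T=\sqrt{c_0n^2\log n/T}$. The non-empty closed subsets of $\mathbb B^n$ form a complete space under the Hausdorff metric. For fixed $T$, the regret $R(T)$ is continuous in $S$, as one sees by coupling the 0-1 payoffs. Hence the sets

$$\mathcal O_j=\{S:\ R(T)>\rho_TT/100\ \text{ for some }T\ge j\}$$

are open. Any member of all of them proves the theorem. By Baire's theorem, it suffices to show that each $\mathcal O_j$ is topologically dense.

Finite subsets of the interior of $\mathbb B^n$ approximate every target set, so fix such a subset $A$. Choose $\delta>0$ so that the points of $A$ are at least $4\delta$ from one another and from the boundary. Take $T$ large, with $\rho=\rho_T\le\delta/2$. Draw $S'$ as in Lemma 5.1, and let $S=A+S'$. This set is within Hausdorff distance $\rho$ of $A$.

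We show that the regret on $S$, averaged over $S'$, exceeds $\rho T/100$ for all large $T$. Suppose it does not. We simulate $\mathcal A$ using an instance with target set $S'$, as follows.

- If $\mathcal A$ requests an arm $x$ within $\delta$ of some $a\in A$, play $x-a$ and return the payoff. This is exact, because $d_S(x)=d_{S'}(x-a)$.
- Otherwise, call the request *remote*. Play any arm, and return a fresh coin with bias $\frac34-\frac14d_A(x)$. This bias is off by at most $\rho/4$.

In the true run, each remote request costs at least $\delta/8$. So the expected number of them is $O(\rho T/\delta)$. Consider the joint law of $S'$ and the history of $\mathcal A$. By the chain rule, the KL-divergence of its true version with respect to its simulated version is $O(\rho^3T/\delta)$. This tends to $0$ as $T\to\infty$, because $\rho^2T$ is constant. By Pinsker's inequality, the total variation distance is eventually at most $\frac18$.

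A request within $\rho/2$ of $S$ is not remote, and the simulation turns it into an arm within $\rho/2$ of $S'$. By Lemma 5.1, each round of the true run makes such a request with probability at most $\frac34+\frac18$. The average regret is therefore at least $\rho T/64$, a contradiction. ∎

## 6 Distorted shapes: proof of Theorem 1.4

The assumption on $\varepsilon$ implies $n\ge128$.

**Algorithmic result.** Let $\lambda=\sqrt{8\varepsilon}\le\frac12$. On input $(x,r)$, output the projection $x'$ of $x+\lambda rU$ onto $\mathbb B^n$.

Suppose that the nearest target $s$ is at distance $z\in(0,r]$ from $x$. With probability $p(\lambda)$ we have $\langle U,s-x\rangle\ge\lambda z$, and then

$$|x'-s|^2\le z^2-2\lambda^2rz+\lambda^2r^2\le(1-\lambda^2)r^2 .$$

The last inequality follows from convexity in $z\in[0,r]$. So this is a $(4\varepsilon,p(\lambda),1)$-improver. Fact 3.1(c) gives $p(\lambda)=\Omega(e^{-8\varepsilon n}/n)$, and Lemma 3.4 proves part (a).

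**Lower bound.** Let $\omega(z)$ be the largest integer power of $1+\varepsilon$ not exceeding $z$, with $\omega(0)=0$. Take $f(z)=\frac34-\frac14\omega(z)$, so that (3) holds. Put

$$\eta=(1+\varepsilon)^{-n/4}\le0.4,\qquad r=\omega\big(c/\sqrt{\eta t}\,\big),$$

where $c$ is a small absolute constant.

Let $S$ be a homogeneous Poisson process in $\mathbb B^n$, with intensity such that a ball of radius $r$ would contain $\eta$ points on average. If the process is empty, put $S=\{0\}$. This has probability $\exp(-\eta r^{-n})$, which tends to $0$ as $t\to\infty$. So for large $t$, every arm $x$ satisfies $\Pr[d_S(x)<r]\le\frac54\eta\le\frac12$.

There is $z_0=z_0(n)>0$ such that any ball centered in $\mathbb B^n$, of radius at most $z_0$, has at least a third of its volume in $\mathbb B^n$. Thus

$$\Pr[d_S(x)\ge ur]\le\exp(-\eta u^n/3)\le\frac3{\eta u^n}\qquad\text{whenever }ur\le z_0 .$$

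The right-hand side equals $3\eta^3$ at $u=1+\varepsilon$. At $u=z_0/r$ it is $o(r^2)$ as $t\to\infty$. Also, $\omega(d_S(x))=r$ whenever $r\le d_S(x)<(1+\varepsilon)r$. Integrating the tail bound, we obtain for all large $t$ and all $x$

$$\mathbb E\,(\omega(d_S(x))-r)^2\le\tfrac54\eta r^2+\mathbb E\big[d_S(x)^2\,;\,d_S(x)\ge(1+\varepsilon)r\big]=O(\eta r^2). \tag{16}$$

Consider a null experiment in which $S$ is drawn as above, but every payoff is an independent coin with bias $\frac34-\frac r4$. There the arms played are independent of $S$. So each is at distance less than $r$ from $S$ with probability at most $\frac12$.

By the chain rule and (16), the KL-divergence of the null experiment with respect to the true one is $O(t\eta r^2)=O(c^2)$. For small $c$, their total variation distance is at most $\frac14$. Hence each round of the true experiment has $d_S(x_i)\ge r$ with probability at least $\frac14$, and such a round costs at least $r/4$. Some realization of $S$ therefore gives

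$$R(t)\ge\frac{rt}{16}=\Omega\big((1+\varepsilon)^{n/8}\sqrt t\,\big)=\Omega\big(e^{\varepsilon n/9}\sqrt t\,\big).\qquad∎$$

## 7 Conclusions

For a linear shape on the Euclidean ball, an arbitrary target set costs only logarithmic factors beyond $n\sqrt t$, and some such factor is necessary. Three questions remain.

First, what is the right power of $\log n$? Our analysis allows the smoothed gradient to lose a little at each of $\Theta(\log n)$ scales. This forces $\beta=O(1/\log n)$ and accounts for the entire gap. If a constant $\beta$ suffices, then the lower bound is tight.

Second, the algorithm relies on the smoothness of the Euclidean norm. We do not know the minimax regret for arbitrary target sets in other norms, such as $\ell_1$ and $\ell_\infty$.

Third, it would be interesting to know what happens between $\varepsilon=0$ and $\varepsilon=1/n$, and in particular how much distortion is compatible with a nearly linear dependence on $n$.
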